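\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\FD}{F_{\calD}}
\newcommand{\FP}{F_{\calP}}
\newcommand{\dec}{\mathrm{dec}}
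\newcommand{\cert}{\mathrm{cert}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\mrg}{\mathrm{merge}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\pub}{\mathrm{pub}}

\title{The Optimal Rate for Finding Second-Order Stationary Points\\ under Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known upper and lower bounds for privately finding a second-order stationary point (SOSP) are polynomially far apart, and Liu and Talwar (2024) asked for the tight bound.
We determine it under $\frac{\epsilon^2}{2}$-zero-concentrated differential privacy.
Consider $n$ losses on $\R^d$ that are Lipschitz, smooth, Hessian Lipschitz, and bounded up to a common regularizer.
We show that the smallest $\alpha$ for which an $\alpha$-SOSP of their average can be found is
\[
\tilde\Theta\Big(\min\Big\{1,\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3},\ \frac{d^{2/3}}{n\epsilon}\Big\}\Big).
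\]
The lower bound is unconditional: the algorithm may know every loss completely, may run for any length of time, and has to protect only its output.
It holds with all regularity constants equal to one, and it also applies to the population loss.
Thus private variance reduction is optimal when $d\ge n\epsilon$.
When $d\le n\epsilon$, the price of non-convexity over the convex rate $\sqrt d/(n\epsilon)$ is a factor of $d^{1/6}$, up to logarithms.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{DMNS06} limits what a trained model reveals about any one training record.
Most private optimizers are assembled from the Gaussian, tree and exponential mechanisms, which satisfy the following form of it \citep{DR16,BS16}.
A mechanism $\calM$ is \emph{$\frac{\epsilon^2}{2}$-zero-concentrated DP} (zCDP) if, for all datasets $\calD,\calD'$ that differ in one record,
\[
\mathrm{D}_\lambda\big(\calM(\calD)\,\|\,\calM(\calD')\big)\le \lambda\epsilon^2/2\qquad\text{for all }\lambda>1,
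\]
where $\mathrm{D}_\lambda$ is the R\'enyi divergence.
For $\epsilon\le1$, this implies $(O(\epsilon\sqrt{\log(1/\delta)}),\delta)$-DP for every $\delta\le1/2$.

Given a dataset $\calD=\{z_i\}_{i\in[n]}$ and a possibly non-convex loss $f$, we consider the empirical and population objectives
\[
\FD(x):=\frac1n\sum_{i=1}^n f(x;z_i),\qquad \FP(x):=\E_{z\sim\calP}f(x;z).
\]
In the second case, $\calD$ is drawn i.i.d.\ from $\calP$.
The usual goal for such objectives is an approximate local minimum.
A sequence of works has improved the accuracy with which one can be found privately \citep{WCX19,GLOT23,LUW24,LT24}.
The best published lower bound, however, comes from a convex instance \citep{ABG23}, so it says nothing about the cost of non-convexity.

\subsection{Our Main Result}

We start with the two notions of stationarity.

\begin{definition}[FOSP]
A point $x$ is an $\alpha$-first-order stationary point ($\alpha$-FOSP) of $F$ if $\|\nabla F(x)\|\le\alpha$.
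\end{definition}

\begin{definition}[SOSP, \citealp{NP06}]
Let $F$ be $\rho$-Hessian Lipschitz. An $\alpha$-FOSP $x$ of $F$ is an $\alpha$-second-order stationary point ($\alpha$-SOSP) if $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.
\end{definition}

For the empirical objective, \citet{GLOT23} find an SOSP with $\alpha=\tilde O((\sqrt d/n\epsilon)^{2/3})$, which is also the FOSP rate of \citet{ABG23} and \citet{TC22}.
With an exponential-time warm start, \citet{LUW24} obtain $\alpha=\tilde O(d^{2/3}/n\epsilon)$, which is better when $d<n\epsilon$.
For the population objective, \citet{LT24} obtain $\alpha=\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{1/2})$ and ask for the tight bound.
The convex lower bound is $\tilde\Omega(\sqrt d/n\epsilon)$, and \citet{LUW24} suggest that reaching it may take a fundamentally different algorithm.

We show that under zCDP no such algorithm exists for SOSPs. The two empirical upper bounds together give the answer. Define
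\begin{equation}\label{eq:rate}
\alpha_*:=\min\Big\{1,\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3},\ \frac{d^{2/3}}{n\epsilon}\Big\}.
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Consider $1$-Lipschitz, $1$-smooth, $\rho$-Hessian Lipschitz losses with initial gap at most $1$, any two of which differ by at most $1$. Let $1\le\rho\le1/\alpha_*$.
The minimax accuracy for finding an SOSP of $\FD$ under $\frac{\epsilon^2}{2}$-zCDP is $\tilde\Theta(\alpha_*)$.
The lower bound holds for $\FP$ as well.
\end{theorem}

Equivalently, the sample complexity is $\tilde\Theta(\frac1\epsilon\min\{\sqrt d/\alpha^{3/2},\,d^{2/3}/\alpha\})$. The theorem has three consequences.
\begin{itemize}
\item When $d\ge n\epsilon$, the exponent $2/3$ cannot be improved, even with unlimited computation. In this regime the upper bound takes polynomial time and does not need the losses to be close to each other.
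\item When $d\le n\epsilon$, the factor $d^{1/6}$ in the warm-start rate cannot be removed, however large $n$ is.
\item The rate does not depend on $\rho$. At $\rho=1/\alpha_*$, the lower bound needs only the curvature condition $\nabla^2F\succeq-I/\mathrm{polylog}(nd)$. Smoothness alone gives $\nabla^2F\succeq-I$.
\end{itemize}

The lower bound has two limits.
It is proved for zCDP, and therefore for Gaussian DP \citep{DRS22}, but not for $(\epsilon,\delta)$-DP at a single value of $\delta$.
It also uses the curvature condition, so it does not apply to FOSPs.
Section~\ref{sec:discussion} explains both points.

\subsection{Overview of Techniques}

Private variance reduction makes about $L=1/\alpha$ independent gradient measurements in $\R^d$, and composition charges a factor $\sqrt L$ for them.
The difficulty in proving this necessary is that the measurements hold about $Ld$ bits, while the output holds only about $d$.
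If each measurement is given its own coordinates in the output, the dimension grows by a factor $L$ and we get back the convex bound.

\paragraph{A short output that exposes every group.}
We use $L$ tasks and $L$ groups of records. For task $j$, group $h$ holds a secret $\theta_{j,h}\in\F_2^b$, where $b\approx d/L$.
One gradient measurement in a $d$-dimensional workspace recovers most of the $L$ secrets of one task.
A \emph{certificate} for the task names at least half of the groups and gives the XOR of their secrets.
It takes only $O(b)$ bits, so all $L$ certificates fit in dimension $d$, and the workspace can be reused.
Yet an observer who knows the other secrets learns $b$ bits about \emph{each} named group.
The certificates therefore reveal $\Omega(Lb)=\Omega(d)$ bits about some group.
Under zCDP this forces groups of size $\Omega(\sqrt d/\epsilon)$.
Since the groups pull in orthogonal directions, each needs to be only an $\alpha/\sqrt L$ fraction of the data, and we get $n\gtrsim\sqrt{Ld}/(\epsilon\alpha)$.

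\paragraph{Checking a secret without knowing it.}
The objective must reward correct certificates, but a record that knew the secrets would give them away.
We add \emph{verifier} records, each holding a short random linear hash of the secrets of one task.
A verifier can be fooled, but a private algorithm cannot find a point that fools it.
Each task needs about $\alpha n$ verifiers, of which only $\alpha n\epsilon$ have to be distinct.
Their hashes leave the secrets undetermined as long as $\alpha n\epsilon\lesssim d/L$.
This caps $L$ at $d^{1/3}$ and gives the second regime in \eqref{eq:rate}.

\paragraph{Making every SOSP contain certificates.}
We write a short procedure that picks an unsolved task, rounds the workspace to a codeword and stores a certificate.
Each instruction becomes a smooth function, and the objective contains a sharp soft minimum of these functions.
A tie between instructions that pull in different directions creates negative curvature.
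At an SOSP the lowest instruction has therefore been carried out, and then another instruction would be lower still.
This is a contradiction unless many tasks are already solved.

The rounding step needs care, because changing one secret moves the workspace by only $1/\sqrt L$ but changes the XOR completely.
We merge blocks in pairs over $\log L$ rounds, and in each round we choose a decoding radius at which few blocks are ambiguous.
This keeps the first three derivatives bounded in every dimension.

\subsection{Other Related Work}

Our upper bound follows \citet{GLOT23} and \citet{LUW24}.
We include a short proof because their results are stated for $(\epsilon,\delta)$-DP, and because escaping saddle points with inexact gradients is delicate \citep{TYC25,LT24}.
It combines SPIDER \citep{FLLZ18}, a noisy power method \citep{HP14} and the exponential mechanism \citep{MT07}.

\citet{ABG23} give an informal argument that the exponent $2/3$ is hard to improve by composing private gradient oracles.
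\citet{MN25} prove gradient complexity lower bounds for private convex optimization.
\citet{GTU23} prove lower bounds for private \emph{global} non-convex minimization by a reduction from selection.

The last step of our lower bound is a packing argument \citep{HT10,BS16}.
The verifiers use universal hashing \citep{CW79} and the fact that private algorithms do not overfit \citep{DFH15}.
Encoding a computation as local search goes back to \citet{JPY88}, and it is used to prove computational hardness of stationary points by \citet{HZ23} and \citet{KPK24}.
Those reductions lose polynomial factors, while ours can lose only logarithmic ones.
Exponentially large packings appear in the optimization lower bounds of \citet{Fel16}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces on multilinear maps.
We assume $n,d\ge2$ and $0<\epsilon\le1$, and we set
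\[
K:=\lceil C_0\log(nd)\rceil
\]
for a sufficiently large absolute constant $C_0$.
Constants in $O(\cdot)$ do not depend on $C_0$, and $\tilde O(\cdot)$ hides powers of $K$.

\begin{definition}[Lipschitz, smooth and Hessian Lipschitz]
A function $f$ is $G$-Lipschitz, $M$-smooth and $\rho$-Hessian Lipschitz if $f$, $\nabla f$ and $\nabla^2f$ have Lipschitz constants at most $G$, $M$ and $\rho$, respectively.
\end{definition}

\subsection{Other Techniques}

\begin{lemma}[\citealp{BS16}; \citealp{FZ21} for adaptive parameters]\label{lem:zcdp}
\hfill
\begin{enumerate}
\item Adding $\calN(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $s$ is $\frac{s^2}{2\sigma^2}$-zCDP. An $\epsilon$-DP mechanism is $\frac{\epsilon^2}2$-zCDP.
\item If mechanisms are run adaptively and their zCDP parameters always sum to at most $\frac{\epsilon^2}{2}$, the whole run is $\frac{\epsilon^2}{2}$-zCDP.
\item If $\calM$ is $\frac{\epsilon^2}2$-zCDP and $\calD,\calD'$ differ in $k$ records, then $\mathrm D_2(\calM(\calD)\|\calM(\calD'))\le k^2\epsilon^2$. By Cauchy--Schwarz, every event $\calX$ then satisfies
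\[
\Pr[\calM(\calD)\in\calX]\le\big(e^{k^2\epsilon^2}\Pr[\calM(\calD')\in\calX]\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Codes]\label{lem:code}
For every finite set $\Sigma$ with $|\Sigma|\ge2$, there are unit vectors $(e_\sigma)_{\sigma\in\Sigma}$ with nonnegative entries, in dimension $O(\log|\Sigma|)$, such that $\langle e_\sigma,e_{\sigma'}\rangle\le1/2$ whenever $\sigma\ne\sigma'$.
\end{lemma}

\begin{proof}
Give each $\sigma$ a random string in $[4]^D$. By Hoeffding's inequality, two strings agree in more than $D/2$ places with probability at most $e^{-D/8}$. For $D>16\ln|\Sigma|$, some choice has no such pair. Encode each letter as a standard basis vector of $\R^4$ and normalize.
\end{proof}

We fix one such code for each set we use, and we call its ambient space the \emph{code space}. Distinct codewords are at distance at least $1$.

\begin{definition}[Lookups]
Fix a smooth $\varsigma:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0.1\le a<a'\le0.3$, let $\chi_{a,a'}(\xi)=\varsigma\big(\frac{\|\xi\|-a}{a'-a}\big)$.
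The \emph{narrow} and \emph{wide lookups} of a scalar- or vector-valued table $T$ on $\Sigma$ are
\[
T^\circ(\xi)=\sum_{\sigma\in\Sigma}\chi_{0.1,0.2}(\xi-e_\sigma)T(\sigma),\qquad
T^\bullet(\xi)=\sum_{\sigma\in\Sigma}\chi_{0.2,0.3}(\xi-e_\sigma)T(\sigma).
\]
\end{definition}

For $k\le3$ we have $\|\nabla^k\chi_{a,a'}\|=O((a'-a)^{-k})$ in every dimension.
The terms of a lookup have disjoint supports.
Hence, if the entries of $T$ have norm $O(1)$, so do both lookups and their first three derivatives.

\section{SOSP}

We use the assumption of \citet{LT24}, with the Lipschitz constant, smoothness and initial gap equal to one.

\begin{assumption}\label{ass:main}
Every $f(\cdot;z):\R^d\to\R$ is $1$-Lipschitz, $1$-smooth and $\rho$-Hessian Lipschitz, where $\rho\ge1$. The objective $F$ satisfies $F(0)-\inf F\le1$.
\end{assumption}

The warm start needs one more condition. It holds for losses with values in $[0,1]$ plus any common regularizer.

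\begin{assumption}\label{ass:bounded}
For all $x,z,z'$, we have $|f(x;z)-f(x;z')|\le1$.
\end{assumption}

Our hard instance satisfies both assumptions. The next lemma is the only place where the lower bound uses curvature.

\begin{lemma}\label{lem:softmin}
Let $\Phi=\Phi_0+\SM$, where $\SM=-\frac1\beta\ln\sum_{c=1}^Ne^{-\beta E_c}$ and $\Phi_0,E_1,\dots,E_N$ are smooth. Suppose that at a point $X$,
\[
\|\nabla\Phi\|\le\kappa,\qquad\nabla^2\Phi\succeq-\gamma I,\qquad\nabla^2(\Phi_0+E_c)\preceq \gamma' I\ \text{ for all }c.
\]
Then every $c$ that minimizes $E_c(X)$ satisfies $\|\nabla(\Phi_0+E_c)(X)\|\le\kappa+\sqrt{N(\gamma+\gamma')/\beta}$.
\end{lemma}

\begin{proof}
Let $\pi_c\propto e^{-\beta E_c(X)}$ and $g_c=\nabla(\Phi_0+E_c)(X)$. Differentiating gives
\[
\nabla\Phi=\E_\pi g_c,\qquad\nabla^2\Phi=\E_\pi\nabla^2(\Phi_0+E_c)-\beta\,\mathrm{Cov}_\pi(g_c).
\]
So $\mathrm{Cov}_\pi(g_c)\preceq\frac{\gamma+\gamma'}{\beta}I$, and hence $\pi_c\|g_c-\nabla\Phi\|^2\le\frac{\gamma+\gamma'}\beta$ for each $c$. A minimizing $c$ has $\pi_c\ge1/N$.
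\end{proof}

\subsection{Encoding a Search Procedure}\label{sec:landscape}

Let $L=2^\ell$ be a power of four with $4\le L\le n$, and let $b\ge L$.
There are $L$ tasks $j\in\{0,1\}^\ell$ and $L$ groups $h\in[L]$, with secrets $\theta_{j,h}\in\F_2^b$. Set
\[
W=K^2,\qquad R=K^3,\qquad S=K^8 .
\]

\begin{definition}[Certificate]
A certificate is a pair $(A,\omega)$ with $A\subseteq[L]$ and $\omega\in\F_2^b$.
It is \emph{valid} for task $j$ if $|A|\ge L/2$ and $\omega=\sum_{h\in A}\theta_{j,h}$.
\end{definition}

Task $j$ has two tables. The first, $V_j$, is the indicator of its valid certificates.
The second is $T_j(\sigma)=e_{\cert_j(\sigma)}$ for words $\sigma\in(\F_2^b)^L$, where
\[
\cert_j(\sigma)=\Big(A,\sum_{h\in A}\sigma_h\Big),\qquad A=\{h:\sigma_h=\theta_{j,h}\}.
\]

\paragraph{Registers.}
The variable $X$ is the concatenation of the following registers, of total dimension $O(\ell Lb)$.
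\begin{itemize}
\item Pointers $p_1,\dots,p_\ell$, with $p_i$ in the code space of $\{0,1\}^i$.
\item Layers $x_0,\dots,x_\ell$. With $L_i=L/2^i$, we write $x_i=L_i^{-1/2}(\xi_1,\dots,\xi_{L_i})$, where each \emph{block} $\xi_k$ lies in the code space of $\Sigma_i=(\F_2^b)^{2^i}$.
\item A register $v$ and, for each task, a register $u_j$, all in the code space of certificates.
\item A scalar $s_j$ for each task.
\end{itemize}
We say $X$ \emph{solves} task $j$ if $u_j$ is within distance $0.3$ of the codeword of a certificate valid for $j$.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,2]$ and $\psi'=1$ on $[3,\infty)$. Let $\conf(X)=S^2\sum_w\psi(\|w\|)$, summed over all registers $w$.
In every other term below, each register is first \emph{clipped}. The clip is a fixed smooth radial map into the ball of radius $4$. It is the identity on the ball of radius $3$, and its first three derivatives have norm $O(1)$.

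\paragraph{Reading the data.}
Let $\lambda_j=\chi_{0.2,0.3}(p_\ell-e_j)$, so at most one $\lambda_j$ is nonzero. Put
\[
\mu=L^{-1/2}\sum_j\lambda_j\,(e_{\theta_{j,1}},\dots,e_{\theta_{j,L}}),\qquad\tau=\sum_j\lambda_jT_j^\bullet(x_\ell),
\]
and
\begin{equation}\label{eq:phi0}
\Phi_0=\conf+\frac S2\Big(\|x_0-\mu\|^2+\|v-\tau\|^2+\sum_j\big(s_j-V_j^\bullet(u_j)\big)^2\Big)-W\sum_js_j .
\end{equation}
The squares load the secrets of the selected task into $x_0$, turn the word in $x_\ell$ into a certificate in $v$, and record in $s_j$ whether task $j$ is solved.
Nothing else in the construction depends on the secrets.

\paragraph{Decoding and merging.}
Let $U_i(\sigma)=(e_{\sigma_1},\dots,e_{\sigma_{2^i}})$ for $\sigma\in\Sigma_i$, and define
\[
\dec_i(x_i)=L^{-1/2}\big(U_i^\circ(\xi_1),\dots,U_i^\circ(\xi_{L_i})\big).
\]
This vector lies in the space of $x_0$, has nonnegative entries, and has norm at most $1$.

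For $0\le r\le R$, let $\varrho_r=0.2+\frac{r}{10R}$.
For $r\in[R]$ and a block $\xi$ of layer $i$, define a distribution $\pi^r_\xi$ on $\Sigma_i$ as follows.
Each $\sigma$ gets mass $\chi_{\varrho_{r-1},\varrho_r}(\xi-e_\sigma)$, and any remaining mass goes to the all-zero word.
The map $\mrg_r$ sends layer $i$ to layer $i+1$. It replaces each pair of blocks $(\xi,\xi')=(\xi_{2k-1},\xi_{2k})$ by the single block
\[
\sum_{\sigma,\sigma'}\pi^r_\xi(\sigma)\,\pi^r_{\xi'}(\sigma')\,e_{\sigma\sigma'},
\]
where $\sigma\sigma'$ denotes concatenation.

\paragraph{Instructions.}
The procedure writes the registers $(w_1,\dots,w_{2\ell})=(p_1,\dots,p_\ell,x_1,\dots,x_\ell)$ in order.
Each has a few possible \emph{targets}, all of norm at most $1$.
\begin{itemize}
\item The targets of $p_1$ are the two codewords $e_0$ and $e_1$.
\item For $i>1$, the targets of $p_i$ are the wide lookups at $p_{i-1}$ of the tables $\nu\mapsto e_{\nu0}$ and $\nu\mapsto e_{\nu1}$.
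\item The targets of $x_i$ are $\mrg_r(x_{i-1})$ for $r\in[R]$.
\end{itemize}
Let $\bar s(\nu)$ be the average of $s_j$ over the tasks with prefix $\nu$, and let $\mathbf 1$ be the all-ones table. For $i\in[\ell]$, define the costs
\[
Q_0=\frac WL\sum_js_j,\qquad
Q_i=W\big(1-\mathbf 1^\circ(p_i)+\bar s^\bullet(p_i)\big),\qquad
Q_{\ell+i}=Q_\ell+W\big(1-\langle x_0,\dec_i(x_i)\rangle\big).
\]
A low cost means that the pointer leads to unsolved tasks and that the current layer agrees with $x_0$.
Write $Q_i[g]$ for $Q_i$ with $w_i$ replaced by $g$.
There is one instruction for each $i\in[2\ell]$ and each target $g$ of $w_i$, and one final instruction:
\begin{align*}
E_{i,g}&=Q_i[g]+\tfrac12\|w_i-g\|^2-20i,\\
E_*&=Q_{2\ell}+\tfrac12\sum_j\lambda_j\|u_j-v\|^2-20(2\ell+1).
\end{align*}
Let $\SM$ be the soft minimum of the instructions with parameter $\beta$, as in Lemma~\ref{lem:softmin}, and let $\Phi=\Phi_0+\SM$.

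\begin{lemma}[Regularity]\label{lem:regular}
There is $P=K^{O(1)}$ with $P\ge S^3$ such that the following hold for $k=1,2,3$.
There are at most $P$ instructions. Each instruction $E$ satisfies
\[
|E|\le P,\qquad\|\nabla E\|=O(K^5),\qquad\|\nabla^kE\|\le PL^{(k-1)/2}.
\]
Moreover, $\|\nabla^k\Phi_0\|\le P\sqrt L$. The maps $\mu,\tau,\dec_i$ are $O(1)$-Lipschitz, and each $Q_i$ is $O(W)$-Lipschitz.
\end{lemma}

The main guarantee of the construction is the following.

\begin{theorem}\label{thm:landscape}
Let $\beta\ge P^5\sqrt L$. If $\|\nabla\Phi(X)\|\le P^{-11}$ and $\nabla^2\Phi(X)\succeq-5\beta P^{-4}I$, then $X$ solves at least $L/20$ tasks.
\end{theorem}

The proof uses the fact that one round of merging loses little.

\begin{lemma}[Merging]\label{lem:merge}
Suppose $\lambda_j=1$ for some $j$. For every $0\le i<\ell$ and every $x_i$, some $r\in[R]$ satisfies
\[
\langle\mu,\dec_{i+1}(\mrg_r(x_i))\rangle\ge\langle\mu,\dec_i(x_i)\rangle-2/R .
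\]
\end{lemma}

The proofs are in Appendix~\ref{app:landscape}.

\subsection{Main Lower Bound}\label{sec:lower}

We now distribute $\Phi$ over $n$ records.
In this subsection, assume $K^{15}\le d\le(n\epsilon)^2$ and $1\le\rho\le1/\alpha_*$.
Let $N=\min\{d,n\epsilon\}$, so that $\alpha_*=(dN)^{1/3}/(n\epsilon)$.
Let $L$ be the power of four with $4\le L/(N^2/d)^{1/3}<16$, and set
\[
b=\Big\lfloor\frac{d}{K^2L}\Big\rfloor,\quad
m=\Big\lfloor\frac{\sqrt d}{K^7}\Big\rfloor,\quad
t=\Big\lceil\frac1\epsilon\Big\rceil,\quad
\Lambda=\frac{n}{tm\sqrt L},\quad
\beta=P^5\sqrt{\rho\Lambda},\quad
Z=20P^{13}\Lambda .
\]

\begin{claim}\label{clm:params}
The registers fit in $\R^d$, and
\begin{gather*}
b\ge\max\{L,K^2\},\qquad K^3m\sqrt L\le b/2,\qquad(tmK\epsilon)^2\le bL/400,\\
\max\{2L,\rho\}\le\Lambda\le\min\{n,K^7/\alpha_*\}.
\end{gather*}
\end{claim}

The losses ignore any unused coordinates. Since at most one $\lambda_j$ is nonzero, expanding \eqref{eq:phi0} gives
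\begin{equation}\label{eq:split}
\Phi=\Phi_\pub+\frac1{\sqrt L}\sum_ha_h+\sum_jc_j .
\end{equation}
Here, with $x_{0,h}$ denoting the coordinates of $x_0$ in position $h$ (not rescaled),
\begin{align*}
\Phi_\pub&=\conf+\frac S2\Big(\|x_0\|^2+\sum_j\lambda_j^2+\|v\|^2\Big)+\SM,\\
a_h&=-S\sum_j\lambda_j\langle x_{0,h},e_{\theta_{j,h}}\rangle,\\
c_j&=\frac S2\Big(\|v-\lambda_jT_j^\bullet(x_\ell)\|^2-\|v\|^2+\big(s_j-V^\bullet_j(u_j)\big)^2\Big)-Ws_j .
\end{align*}
The function $\Phi_\pub$ does not depend on the secrets. There are three kinds of records.
\begin{itemize}
\item A \emph{holder} is a tuple $(h,(\theta_{j,h})_j)$. Its loss is $(\Phi_\pub+\Lambda a_h)/Z$.
\item A \emph{verifier} is a tuple $(j,H,(H\theta_{j,h})_h)$, where $H\in\F_2^{K^3\times b}$. Its loss is $(\Phi_\pub+\Lambda\hat c_j)/Z$. The function $\hat c_j$ is defined like $c_j$, except that the tests $\sigma_h=\theta_{j,h}$ in $T_j$ and $\omega=\sum_{h\in A}\theta_{j,h}$ in $V_j$ are replaced by
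\[
H\sigma_h=H\theta_{j,h}\qquad\text{and}\qquad H\omega=\sum_{h\in A}H\theta_{j,h}.
\]
\item A \emph{dummy} has loss $\Phi_\pub/Z$.
\end{itemize}
Each loss is determined by its record. So this defines one loss function $f$, which does not depend on the choice of secrets.

\begin{lemma}\label{lem:class}
The loss $f$ satisfies Assumptions~\ref{ass:main} and~\ref{ass:bounded} on every dataset.
\end{lemma}

The random dataset $\calD$ is built as follows.
Draw all secrets independently and uniformly.
For each group, include $tm$ copies of its holder.
For each task, draw $m\sqrt L$ independent uniform matrices $H$, and include $t$ copies of each resulting verifier.
This uses at most $2Ln/\Lambda\le n$ records, and the rest are dummies.

Each group is a $\frac1{\Lambda\sqrt L}$ fraction of $\calD$, and the verifiers of each task are a $\frac1\Lambda$ fraction.
Say that $X$ \emph{fools} a verifier unless $\hat c_j=c_j$ on a neighborhood of $X$. By \eqref{eq:split},
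\begin{equation}\label{eq:local}
\FD=\Phi/Z\quad\text{near every point that fools no verifier.}
\end{equation}

Let $\calM$ be a mechanism that outputs a list of at most $2^K$ points.
To cover the population case too, we assume only that for datasets differing in $k$ records,
\begin{equation}\label{eq:group}
\Pr[\calM(\calD)\in\calX]\le\big(e^{(kK\epsilon)^2}\Pr[\calM(\calD')\in\calX]\big)^{1/2}\qquad\text{for all events }\calX .
\end{equation}

\begin{lemma}\label{lem:fool}
With probability at least $0.99$, no point of $\calM(\calD)$ fools any verifier in $\calD$.
\end{lemma}

\begin{lemma}\label{lem:solve}
With probability at least $0.99$, no point of $\calM(\calD)$ solves $L/20$ tasks.
\end{lemma}

These two lemmas and Theorem~\ref{thm:landscape} give the lower bound.

\begin{proposition}\label{prop:lower}
Let $\alpha=P^{-11}/Z$, so that $\alpha\ge\alpha_*/K^{O(1)}$. If $\calM$ satisfies \eqref{eq:group}, then $\calM(\calD)$ contains an $\alpha$-SOSP of $\FD$ with probability at most $0.02$.
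\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\subsection{Matching Algorithm}\label{sec:upper}

Algorithm~\ref{alg:search} moves in steps of a fixed length and tracks the gradient by noisy differences.
When the gradient is small, it looks for negative curvature with a noisy power method.

\begin{algorithm}[ht]
\caption{Private Local Search}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} dataset $\calD$, initial point $x$, accuracy $\alpha$, gap bound $\Delta$
\State Set $T=\lceil K/\sqrt{\rho\alpha}\rceil$, $a=1/(100\rho T^2)$, $\sigma_1^2=a^2/(Kd)$, $\sigma_2^2=1/(KdT^2)$
\State $g\gets\nabla\FD(x)+\calN(0,\sigma_1^2I)$
\Loop
\If{$\|g\|>3a$} \Call{Step}{$-g/\|g\|$}
\Else
\State $w\gets0$ \Comment{curvature test}
\State At most $T$ times, while $\|w\|<1$: $\ w\gets w-\nabla^2\FD(x)w+\calN(0,\sigma_2^2I)$
\State \textbf{if} $\|w\|<1$ \textbf{then return} $x$ \textbf{else} call \Call{Step}{$w/\|w\|$} $100T$ times
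\EndIf
\EndLoop
\Procedure{Step}{$u$}
\State If this call would exceed $\Delta/a^2$ steps, halt the algorithm and output $x$
\State $x'\gets x$, \ $x\gets x+au$
\State On every $\lceil1/a\rceil$-th call, $g\gets\nabla\FD(x)+\calN(0,\sigma_1^2I)$
\State On all other calls, $g\gets g+\nabla\FD(x)-\nabla\FD(x')+\calN(0,a\sigma_1^2I)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $\rho\alpha>1$, smoothness already implies the curvature condition. In that case we set $a=\alpha/4$ and return $x$ as soon as $\|g\|\le3a$.

\begin{lemma}\label{lem:upper}
Let the losses be $1$-Lipschitz, $1$-smooth and $\rho$-Hessian Lipschitz with $\rho\ge1$, and let $1/n\le\alpha\le\Delta\le1$.
Algorithm~\ref{alg:search} is $O\big(\frac{K^7d\Delta}{n^2\alpha^3}\big)$-zCDP.
If the initial point satisfies $\FD(x)-\inf\FD\le\Delta$, the output is an $\alpha$-SOSP of $\FD$ with probability at least $0.99$.
\end{lemma}

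Proposition~\ref{prop:lower} and Lemma~\ref{lem:upper} lead to our main result, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\epsilon\le1$, $\min\{d,n\epsilon\}\ge K^{15}$ and $1\le\rho\le1/\alpha_*$.
\begin{enumerate}
\item \textbf{Lower bound.} There is a loss $f$ satisfying Assumptions~\ref{ass:main} and~\ref{ass:bounded} with the following property.
For every $\frac{\epsilon^2}2$-zCDP algorithm that outputs at most $2^K$ points, there is a dataset $\calD$ of size $n$ on which the output contains an $(\alpha_*/K^C)$-SOSP of $\FD$ with probability at most $0.1$.
There is also a distribution $\calP$ such that, on $n$ i.i.d.\ samples, the output contains an $(\alpha_*/K^C)$-SOSP of $\FP$ with probability at most $0.1$.
\item \textbf{Upper bound.} Under Assumptions~\ref{ass:main} and~\ref{ass:bounded}, there is an $\frac{\epsilon^2}2$-zCDP algorithm that outputs a $K^C\alpha_*$-SOSP of $\FD$ with probability at least $0.9$.
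If $d\ge n\epsilon$, it makes polynomially many derivative evaluations and does not need Assumption~\ref{ass:bounded}.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound allows a list of outputs because some private algorithms, including that of \citet{LT24}, guarantee only that one of their iterates is an SOSP.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have determined the zCDP rate for finding an SOSP of an empirical objective, in both high and low dimension. Four questions remain open.

First, what is the rate under $(\epsilon,\delta)$-DP with $\delta=1/\mathrm{poly}(n)$?
That definition allows the release of an arbitrarily long string shared by $O(\log(1/\delta)/\epsilon)$ records, so our secrets are not protected.
Theorem~\ref{thm:main} shows that a better algorithm would have to use some step that is not zCDP.

Second, are FOSPs easier?
Our objective can have strict saddle points where two instructions tie, and these need not contain any certificate.
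Any polynomial improvement on $\alpha_*$ for FOSPs under zCDP would now prove that the two problems differ.

Third, what is the rate for $d<n\epsilon$ under other boundedness conditions?
Without Assumption~\ref{ass:bounded}, our lower bound still holds but the warm start does not apply.
\citet{LUW24} assume instead that a near-minimizer lies in a set of bounded diameter.
Our solutions have norm $\Omega(\sqrt L)$, so we do not settle the case of constant diameter.

Finally, the population rate also involves sampling error, and we have bounded only its privacy term from below.

\appendix

\section{Omitted Proofs of Subsection~\ref{sec:landscape}}\label{app:landscape}

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
Let $\gamma$ be a map with $\|\nabla^k\gamma\|\le A_k$. For $q\le L$, consider the blockwise map
\[
\Gamma(y_1,\dots,y_q)=q^{-1/2}\big(\gamma(\sqrt q\,y_1),\dots,\gamma(\sqrt q\,y_q)\big).
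\]
For unit vectors $z^1,\dots,z^k$,
\[
\|\nabla^k\Gamma[z^1,\dots,z^k]\|\le A_k\,q^{(k-1)/2}\Big(\sum_{i=1}^q\|z^1_i\|^2\cdots\|z^k_i\|^2\Big)^{1/2}\le A_kL^{(k-1)/2}.
\]
The map $\dec_i$ has this form with $q=L_i$ and $\gamma=(2^{-i/2}U_i)^\circ$, so $A_k=O(1)$.
The map $\mrg_r$ has this form with $q=L_{i+1}$ and $A_k=O(R^k)$, because its defining sum has at most four nonzero terms near any point.

All other ingredients of the instructions, as well as $\mu$ and $\tau$, are $O(1)$ together with their first three derivatives.
Indeed, they are built from clipped registers, their averages and inner products, and sums in which at most one term is nonzero near any point.
Clipping all registers at once has $O(1)$ derivatives, by the same blockwise computation without rescaling.

Call a map \emph{tame} if it is bounded by $K^{O(1)}$ and its $k$-th derivative has norm at most $K^{O(1)}L^{(k-1)/2}$ for $k=1,2,3$.
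By the chain and product rules, a bounded number of sums, products and compositions preserves tameness.
So every instruction is tame.
Tracking first derivatives alone shows that $Q_i$ is $O(W)$-Lipschitz and $\|\nabla E\|=O(WR)=O(K^5)$.
The number of instructions is $2\ell+R\ell+1=O(K^4)$.

Finally, $\conf$ and the terms of \eqref{eq:phi0} indexed by $j$ are each a sum of $O(L)$ functions of disjoint registers, with derivatives of norm $O(S^2)$.
The other two squares in \eqref{eq:phi0} have derivatives of norm $O(S)$.
Hence $\|\nabla^k\Phi_0\|=O(S^2\sqrt L)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}}

\begin{proof}
Call a block \emph{$r$-ambiguous} if its distance to the code lies in $(\varrho_{r-1},\varrho_r)$.
A block is ambiguous for at most one $r$.
So for some $r$, at most a $2/R$ fraction of the pairs contain an $r$-ambiguous block.

Consider any other pair. Both distributions $\pi^r_\xi$ and $\pi^r_{\xi'}$ are point masses, say at $\sigma$ and $\sigma'$.
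The merged block is then exactly $e_{\sigma\sigma'}$, which decodes to $(U_i(\sigma),U_i(\sigma'))$.
If $U_i^\circ(\xi)\ne0$, then $\xi$ is within $0.2$ of a codeword, and this codeword is $e_\sigma$.
So $U_i^\circ(\xi)\le U_i(\sigma)$ entrywise in all cases, and likewise for $\xi'$.
Since $\mu$ has nonnegative entries, the contribution of this pair to the inner product does not decrease.

Before and after merging, each of the $L$ positions contributes between $0$ and $1/L$. So the ambiguous pairs lose at most $2/R$ in total.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}}

\begin{proof}
Let $E$ be an instruction of smallest value at $X$, and let $\Psi=\Phi_0+E$.
Apply Lemma~\ref{lem:softmin} with $\gamma=5\beta P^{-4}$ and $\gamma'=2P\sqrt L\le2\beta P^{-4}$. It gives
\begin{equation}\label{eq:stat}
\|\nabla\Psi(X)\|\le P^{-11}+\sqrt{7P^{-3}}\le1/P .
\end{equation}

\emph{Step 1: the data are read correctly.}
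Suppose some register has norm at least $3$. The radial derivative of $\conf$ in that register is $S^2$, and all other terms contribute $O(S)$. This contradicts \eqref{eq:stat}.
So every register has norm below $3$, and clipping has no effect near $X$.

Suppose next that $\Psi=\conf+\frac a2\|w-g\|^2+\Psi'$, where $w$ is a register, $g$ does not depend on $w$, and $\|g\|\le2$.
The gradient $\nabla_w\conf$ is a nonnegative multiple of $w$ and vanishes unless $\|w\|>2$. Hence $\langle\nabla_w\conf,w-g\rangle\ge0$.
Taking the inner product of $\nabla_w\Psi$ with $w-g$ gives
\begin{equation}\label{eq:spring}
a\|w-g\|\le1/P+\|\nabla_w\Psi'\| .
\end{equation}
Apply this with $a=S$ to $x_0$, $v$ and each $s_j$. In each case $\|\nabla_w\Psi'\|=O(K^5)$, so
\begin{equation}\label{eq:read}
\|x_0-\mu\|,\quad\|v-\tau\|,\quad\max_j|s_j-V_j^\bullet(u_j)|\ =\ O(K^{-3}).
\end{equation}

If $Q_0>W/10$, then \eqref{eq:read} gives $\sum_jV_j^\bullet(u_j)\ge L/20$. Each term is at most $1$ and is positive only if task $j$ is solved, so the theorem follows.
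We therefore assume $Q_0\le W/10$ and derive a contradiction.

\emph{Step 2: a low cost can be passed on.}
We claim that if $0\le i<2\ell$ and $Q_i\le W/4$, then some target $g$ of $w_{i+1}$ satisfies
\begin{equation}\label{eq:progress}
Q_{i+1}[g]\le Q_i+1 .
\end{equation}
By \eqref{eq:read}, each of the quantities $1-\mathbf 1^\circ(p_k)$, $\bar s^\bullet(p_k)$ and $1-\langle x_0,\dec_k(x_k)\rangle$ is at least $-O(K^{-3})$.
So for $i\ge1$, the bound $Q_i\le W/4$ forces $\mathbf 1^\circ(p_{\min\{i,\ell\}})>0$.
That pointer is then within $0.2$ of a codeword $e_\nu$, and its wide lookups are exact.
For $i=0$, let $\nu$ be the empty string.

If $i<\ell$, the two targets are $e_{\nu0}$ and $e_{\nu1}$. Their costs $W\bar s(\nu0)$ and $W\bar s(\nu1)$ average to $W\bar s(\nu)\le Q_i$. This gives \eqref{eq:progress}.

If $i\ge\ell$, then $\lambda_\nu=1$. Let $k=i-\ell$. By Lemma~\ref{lem:merge} and \eqref{eq:read}, some target $g$ satisfies
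\[
Q_{i+1}[g]\le Q_\ell+W\big(1-\langle x_0,\dec_k(x_k)\rangle\big)+O(WK^{-3}).
\]
For $k\ge1$, the right side is $Q_i+O(1/K)$.
For $k=0$, note that $\dec_0(\mu)=\mu$, $\|\mu\|=1$, and $\dec_0$ is $O(1)$-Lipschitz. So the middle term is $O(1/K)$ as well.
This proves \eqref{eq:progress}.

Every target $g$ of $w_i$ has $\frac12\|w_i-g\|^2\le8$.
So \eqref{eq:progress} with $i=0$ gives an instruction of value at most $W/10+1+8-20$.
By minimality, $E(X)\le W/10$.
Hence the cost term of $E$, which is $Q_i[g]$ or $Q_{2\ell}$, is at most
\begin{equation}\label{eq:cost}
W/10+20(2\ell+1)\le W/5 .
\end{equation}

\emph{Step 3: $E$ is not of the form $E_{i,g}$.}
Suppose it is. Apart from $\conf$ and $\frac12\|w_i-g\|^2$, the register $w_i$ appears in $\Psi$ in only two cases.
\begin{itemize}
\item If $w_i=p_\ell$, it appears in $\mu$ and $\tau$. In this case $E$ involves neither $x_0$ nor $v$, so \eqref{eq:spring} gives $S\|x_0-\mu\|\le1/P$ and $S\|v-\tau\|\le1/P$.
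\item If $w_i=x_\ell$, it appears in $\tau$. In this case $E$ does not involve $v$, so $S\|v-\tau\|\le1/P$.
\end{itemize}
Since $\mu$ and $\tau$ are $O(1)$-Lipschitz, these terms have gradient $O(1/P)$ in $w_i$.
Now \eqref{eq:spring} with $a=1$ gives $\|w_i-g\|=O(1/P)$. Therefore
\[
Q_i\le Q_i[g]+O(W/P)\le Q_i[g]+1\le W/4 .
\]
If $i<2\ell$, then \eqref{eq:progress} gives an instruction of value at most $Q_i[g]+2+8-20(i+1)$.
If $i=2\ell$, then $E_*\le Q_i[g]+1+18-20(i+1)$, because $\|u_j-v\|\le6$.
Both values are less than $Q_i[g]-20i\le E(X)$. This contradicts minimality.

\emph{Step 4: $E$ is not $E_*$.}
Suppose it is. By \eqref{eq:cost}, $Q_{2\ell}\le W/5$.
As in Step 2, it follows that $\lambda_j=1$ for some $j$, and that
\[
s_j\le1/4,\qquad\langle\mu,\dec_\ell(x_\ell)\rangle\ge3/4 .
\]
Layer $\ell$ is a single block, so $x_\ell$ is within $0.2$ of some $e_\sigma$.
Let $\varphi$ be the fraction of positions $h$ with $\sigma_h=\theta_{j,h}$.
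By Lemma~\ref{lem:code}, the inner product is at most $\varphi+(1-\varphi)/2$, so $\varphi\ge1/2$.
Thus $\cert_j(\sigma)$ is valid, and $\tau$ is its codeword.

We have $\partial E_*/\partial s_j=W$, which cancels the term $-Ws_j$ of $\Phi_0$.
So \eqref{eq:spring} gives $S|s_j-V_j^\bullet(u_j)|\le1/P$, and this square has gradient $O(1/P)$ in $u_j$.
By \eqref{eq:read}, $\|v\|\le2$, so \eqref{eq:spring} applies to $u_j$ with $g=v$. It gives $\|u_j-v\|=O(1/P)$.
Then $\|u_j-\tau\|\le0.2$, so $V_j^\bullet(u_j)=1$ and $s_j\ge1-1/P$. This contradicts $s_j\le1/4$.
\end{proof}

\section{Omitted Proofs of Subsection~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Claim~\ref{clm:params}}

\begin{proof}
Since $\sqrt d\le N\le d$, we have $4\le L\le16d^{1/3}$.
With $d\ge K^{15}$, this gives $m\ge1$ and $b\ge d/(2K^2L)\ge\max\{L,K^2\}$.

Next, $L^{3/2}\le64N/\sqrt d$, so $mL^{3/2}\le64N/K^7$.
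Together with $N\le d$, this gives $K^3m\sqrt L\le64d/(K^4L)\le b/2$.
Together with $N\le n\epsilon$ and $t\epsilon\le2$, it gives $\Lambda/L=n/(tmL^{3/2})\ge K^7/128\ge2$.
Clearly $\Lambda\le n$. So $L\le n$ and $\ell\le K$, and the total dimension is $O(\ell Lb)=O(d/K)\le d$.

Also, $(tmK\epsilon)^2\le4d/K^{12}\le bL/400$.
Finally, $m\sqrt L$ lies between $(dN)^{1/3}/K^7$ and $4(dN)^{1/3}/K^7$.
Hence $\rho\le1/\alpha_*\le\Lambda\le K^7/\alpha_*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:class}}

\begin{proof}
The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. So it suffices to bound derivatives along unit-speed lines.
With $\pi$ as in Lemma~\ref{lem:softmin},
\begin{gather*}
\SM'=\E_\pi E',\qquad\SM''=\E_\pi E''-\beta\,\mathrm{Var}_\pi(E'),\\
\SM'''=\E_\pi E'''-3\beta\,\mathrm{Cov}_\pi(E',E'')+\beta^2\,\E_\pi(E'-\E_\pi E')^3 .
\end{gather*}
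By Claim~\ref{clm:params}, $P^5\sqrt L\le\beta\le P^5\Lambda$.
By Lemma~\ref{lem:regular}, these three derivatives are therefore at most $P$, $2P^7\Lambda$ and $12\beta^2P^3=12P^{13}\rho\Lambda$ in absolute value.

The other terms of $\Phi_\pub$ have derivatives of norm $O(S^2\sqrt L)\le P\Lambda$.
For any record, $a_h$ or $\hat c_j$ and its first three derivatives have norm $O(S)\le P$.
After dividing by $Z=20P^{13}\Lambda$, the first three derivatives of each loss are at most $1$, $1$ and $\rho$.

Finally, $|Zf(X;z)-\conf(X)|\le4P\Lambda\le Z/2$ for all $X$ and $z$, while $\conf\ge0=\conf(0)$.
This gives both the gap bound and Assumption~\ref{ass:bounded}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fool}}

\begin{proof}
Fix one of the verifiers drawn for task $j$, with matrix $H$.
Near a point $X$, the functions $c_j$ and $\hat c_j$ read their tables at no more than one word $\sigma$ and one certificate $(A,\omega)$.
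So $X$ fools the verifier only if $H$ maps to zero a nonzero vector among
\[
\sigma_1-\theta_{j,1},\ \dots,\ \sigma_L-\theta_{j,L},\quad\omega-\sum_{h\in A}\theta_{j,h}.
\]

Let $\calD'$ be $\calD$ with the $t$ copies of this verifier replaced by dummies.
Then $H$ is independent of the secrets and $\calM(\calD')$ together.
So some point of $\calM(\calD')$ fools the verifier with probability at most $2^K(L+1)2^{-K^3}$.

Apply \eqref{eq:group} with $k=t$ for each fixed choice of secrets and matrices, and then average using Jensen's inequality.
The corresponding probability for $\calM(\calD)$ is at most
\[
\big(e^{4K^2}2^K(L+1)2^{-K^3}\big)^{1/2}\le0.01/n .
\]
A union bound over the verifiers finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solve}}

\begin{proof}
Each $u_j$ is within $0.3$ of at most one codeword. When there is one, call its certificate $(A_j,\omega_j)$.
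Say that $X$ \emph{exposes} group $h$ if $h\in A_j$ for at least $L/40$ solved tasks $j$.
Valid certificates have $|A_j|\ge L/2$. So, by averaging over $h$, a point that solves $L/20$ tasks exposes some group.

Fix $h$, and let $\calD'$ be $\calD$ with the $tm$ holders of group $h$ replaced by dummies.
Condition on $\calD'$ and on $\calM(\calD')$.
This fixes the secrets of all other groups.
It constrains each $\theta_{j,h}$ only through the verifiers of task $j$, which impose $K^3m\sqrt L\le b/2$ linear equations.
So the secrets $\theta_{j,h}$ remain independent across $j$, and each is uniform on an affine subspace of dimension at least $b/2$.

A certificate with $h\in A_j$ is valid for at most one value of $\theta_{j,h}$.
Take a union bound over the output points and over sets of tasks.
Some point of $\calM(\calD')$ exposes $h$ with probability at most $2^{K}2^L2^{-bL/80}$.

Now apply \eqref{eq:group} with $k=tm$, average as before, and sum over $h$.
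By Claim~\ref{clm:params}, some point of $\calM(\calD)$ exposes some group with probability at most
\[
L\big(e^{bL/400}\,2^{K+L-bL/80}\big)^{1/2}\le0.01,
\]
where we used $b\ge K^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
By Claim~\ref{clm:params}, $\alpha=1/(20P^{24}\Lambda)\ge\alpha_*/K^{O(1)}$.
Let $X$ be an $\alpha$-SOSP of $\FD$ that fools no verifier.
By \eqref{eq:local}, $\|\nabla\Phi(X)\|\le Z\alpha=P^{-11}$ and
\[
\nabla^2\Phi(X)\succeq-Z\sqrt{\rho\alpha}\,I=-\sqrt{20P^2\rho\Lambda}\,I\succeq-5\beta P^{-4}I .
\]
Theorem~\ref{thm:landscape} then shows that $X$ solves at least $L/20$ tasks.
By Lemmas~\ref{lem:fool} and~\ref{lem:solve}, the output contains an $\alpha$-SOSP with probability at most $0.02$.
\end{proof}

\section{Omitted Proofs of Subsection~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
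Assume $\rho\alpha\le1$. The other case is the same argument without the curvature test.
We have $\alpha/(400K^2)\le a\le\alpha/4$ and $T^2\le1/a$.

\emph{Privacy.} The algorithm uses the data in three ways.
\begin{itemize}
\item It makes at most $1+\Delta/a$ fresh gradient estimates, each with zCDP parameter $2/(n\sigma_1)^2$.
\item It makes at most $\Delta/a^2$ difference estimates. Each has sensitivity $2a/n$, and so has parameter $2a/(n\sigma_1)^2$.
\item It runs at most $1+\Delta/(100Ta^2)$ curvature tests. Each makes at most $T$ queries of sensitivity $2/n$, and so has parameter at most $2T/(n\sigma_2)^2$.
\end{itemize}
By Lemma~\ref{lem:zcdp}, the total is $O(Kd\Delta/(n^2a^3))=O(K^7d\Delta/(n^2\alpha^3))$.

\emph{Noise bounds.}
A centered Gaussian in $\R^d$ with covariance at most $\sigma^2I$ has squared norm at most $Kd\sigma^2/100$, except with probability $e^{-\Omega(K)}$.
There are $(nK)^{O(1)}$ steps and test iterations. So all the events below hold together with probability at least $0.99$.

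The error $g-\nabla\FD(x)$ is the sum of the noise added since the last fresh estimate. Its covariance is at most $3\sigma_1^2I$, so its norm is at most $a$.

For a curvature test, let $H=\nabla^2\FD(x)$, and consider its linear recursion run for all $T$ iterations without stopping.
The projection of each iterate onto the eigenspaces of $H$ with eigenvalue at least $-1/T$ is Gaussian, with covariance at most $e^2T\sigma_2^2I$.
So its squared norm is at most $1/(4T)$.
If $\|w\|\ge1$, the unit vector $u=w/\|w\|$ therefore satisfies
\[
u^\top Hu\le\frac1{4T}-\frac1T\Big(1-\frac1{4T}\Big)\le-\frac1{2T}.
\]
Suppose $H$ has an eigenvalue below $-\sqrt{\rho\alpha}$.
The corresponding coordinate of the last iterate is Gaussian, with standard deviation at least $\sigma_2(1+\sqrt{\rho\alpha})^{T-1}\ge\sigma_22^{K-1}$.
It exceeds $1$ in absolute value except with probability $e^{-\Omega(K)}$, and then the test does not return.

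\emph{Accuracy.}
A test runs only when $\|\nabla\FD(x)\|\le4a\le\alpha$. So any point returned by a test is an $\alpha$-SOSP.
A gradient step lowers $\FD$ by at least $3a^2-a^2-a^2/2\ge a^2$.
A curvature move has length $\eta=100Ta=1/(\rho T)$ and lowers $\FD$ by at least
\[
\frac{\eta^2}{4T}-4a\eta-\frac{\rho\eta^3}6=\frac{1/4-1/25-1/6}{\rho^2T^3}\ge100T\,a^2 .
\]
So every move of $k$ steps lowers $\FD$ by at least $ka^2$. The gap is at most $\Delta$, so the step limit is never exceeded, and a test returns the output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Lower bound.}
If $d>(n\epsilon)^2$, use only $\lfloor(n\epsilon)^2\rfloor$ coordinates and keep the same $K$. This lowers $\alpha_*$ by at most a constant factor.
So we are in the setting of Subsection~\ref{sec:lower}, and Lemma~\ref{lem:class} verifies the assumptions.

Let $\mathcal A$ be $\frac{\epsilon^2}2$-zCDP. By Lemma~\ref{lem:zcdp}, it satisfies \eqref{eq:group}.
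Proposition~\ref{prop:lower} then gives a fixed dataset on which it succeeds with probability at most $0.02$.

For the population claim, define $\calM(\calD)$ as follows. Draw $n$ indices independently and uniformly from $[n]$.
If some index appears more than $K$ times, output $0$. Otherwise, run $\mathcal A$ on the selected records.
The first case has probability at most $n/K!\le0.01$.
In the second case, changing $k$ records of $\calD$ changes at most $kK$ inputs of $\mathcal A$.
So \eqref{eq:group} holds for each fixed draw of the indices, and by Jensen's inequality it holds for $\calM$.

Proposition~\ref{prop:lower} gives a dataset $\calD$ on which $\calM$ succeeds with probability at most $0.02$.
Let $\calP$ be uniform on the $n$ records of $\calD$, so that $\FP=\FD$.
On $n$ i.i.d.\ samples from $\calP$, the algorithm $\mathcal A$ succeeds with probability at most $0.03$.

\emph{Upper bound.}
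Every point is a $1$-SOSP, so we may assume that the values of $\alpha$ below are at most $1$.
Run Algorithm~\ref{alg:search} from the origin with $\Delta=1$ and $\alpha=K^3(\sqrt d/n\epsilon)^{2/3}$.
By Lemma~\ref{lem:upper}, this is $\frac{\epsilon^2}2$-zCDP and returns an $\alpha$-SOSP with probability at least $0.99$.
This proves the claim when $d\ge n\epsilon/K^2$.

Now let $d<n\epsilon/K^2$ and $\alpha=K^4d^{2/3}/(n\epsilon)$. We use a warm start, following \citet{LUW24}. Let
\[
f'(x;z)=\tfrac12\big(f(x;z)+\alpha\sqrt{1+\|x\|^2}\big),
\]
and let $F'$ be the corresponding empirical objective.
The first three derivatives of $\sqrt{1+\|x\|^2}$ have norm at most $1$. So $f'$ is $1$-Lipschitz, $1$-smooth and $\rho$-Hessian Lipschitz.
By the gap bound, $F'$ has a minimizer in the ball of radius $1+1/\alpha$.

Take a $(1/n)$-net of this ball, of size $e^{O(Kd)}$.
By Assumption~\ref{ass:bounded}, each value of $F'$ has sensitivity at most $1/n$.
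The $(\epsilon/2)$-DP exponential mechanism \citep{MT07} samples a net point $x$ with probability proportional to $\exp(-n\epsilon F'(x)/4)$.
With probability at least $0.99$, this point satisfies $F'(x)-\inf F'=O(Kd/n\epsilon)$.

Run Algorithm~\ref{alg:search} on $f'$ from this point, with $\Delta=\max\{\alpha,K^2d/(n\epsilon)\}\le1$.
Its zCDP parameter is $O(K^7d\Delta/(n^2\alpha^3))=O(\epsilon^2/K)$, so the total is at most $\epsilon^2/2$.
With probability at least $0.98$, the output is an $\alpha$-SOSP of $F'$.
At such a point, $\|\nabla\FD\|\le3\alpha$ and $\nabla^2\FD\succeq-(2\sqrt{\rho\alpha}+\alpha)I\succeq-3\sqrt{\rho\alpha}\,I$.
So it is a $9\alpha$-SOSP of $\FD$.
\end{proof}

\end{document}
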